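# Null space locking in a structure-preserving feasible direction algorithm for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm FDIPA-GSDP of Roche, Herskovits, Bazán and Zúñiga preserves the structure of a matrix constraint by leaving the complementarity equation unsymmetrized. We ask what this choice costs. Assume that the quasi-Newton and dual matrices are bounded and uniformly positive definite. Near a solution satisfying a transversality condition, we prove that the approximate null space of the constraint can rotate by at most a constant times the decrease of the objective. If that solution is unique and the constraint is curved there, an open set of arbitrarily close starting points cannot reach it, whatever admissible updates and step lengths are used. Both conditions are generic in most dimensions, also at multiple eigenvalues. For linear problems in at least two variables with a unique solution and a simple zero eigenvalue, the algorithm with a fixed quasi-Newton matrix and a generic scalar dual matrix fails from almost every starting point. For problems satisfying the original regularity assumption, we find the sharp condition on commuting dual updates that removes the obstruction. With a safeguarded line search, inactive dual eigenvalues of order $o(\sqrt s)$, where $s$ is the least slack eigenvalue, give convergence to stationary points with symmetric multipliers. Order $\sqrt s$ does not suffice.

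## 1 Introduction

Consider the semidefinite program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad A(x)\preceq0, \tag{1}$$

where $f$ and the symmetric $q\times q$ matrix $A$ are of class $C^2$.

Herskovits' feasible direction interior point algorithm [6] was extended to (1) by Aroztegui et al. [2], who symmetrize the complementarity equation $\Lambda A(x)=0$. Roche et al. [9] linearize this equation as it stands. Their linear systems can then be solved with a band factorization of $A(x)$, which is attractive for finite element models. They prove that accumulation points are stationary, with a multiplier that is allowed to be nonsymmetric, and they present the method as converging to a local solution.

We ask whether the method can still reach a solution once the symmetrization is dropped. Our results do not contradict the formal convergence theorem of [9], but they show that it does not have its intended consequence.

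1. **Locking.** Near a transversal point, the rotation of the approximate null space is bounded by a constant times the decrease of $f$ (Theorem 1). Along a curved boundary the rotation is of first order, while the available decrease is of higher order. In particular, take *any* problem (1) satisfying the assumptions of [9], with $q\ge2$ and a unique solution $x^*$ at which $\nabla f(x^*)\ne0$. Then an open set of starting points accumulating at $x^*$ cannot reach $x^*$ (Corollary 1).
2. **Failure almost everywhere.** Take a linear problem with $n\ge2$, a unique solution and a simple zero eigenvalue there. With a fixed quasi-Newton matrix and $\Lambda=\mu I$, the solution attracts only a null set, except possibly for countably many $\mu$. Theorem 2 proves this for a class of analytic problems.
3. **A sharp repair.** The cause is the uniform lower bound on the dual matrix. For regular problems and commuting updates, Theorems 3 and 4 locate the threshold for this bound at the square root of the least slack eigenvalue.

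The closest earlier results we know concern affine scaling. Vanderbei [10] exhibited nonoptimal limits on a semi-infinite program. Muramatsu [7] and Muramatsu and Vanderbei [8] did so on particular semidefinite programs, and [8] includes a failing continuous trajectory. Those results treat individual examples with a prescribed scaling. Theorem 1 holds for generic nonlinear data and for all admissible updates and steps at once. It also covers the deflection that is meant to compensate for curvature.

Chen, Li and So [3] describe spurious stationary points of Bregman methods with separable kernels, where the active coordinates are frozen, and prove stagnation for any finite time. Lemma 1(i) is a matrix counterpart of their description, but the stagnation here is permanent. The unsymmetrized linearization itself is classical [1, 5]. We make no claim about the symmetrized algorithm of [2].

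Section 2 gives definitions and auxiliary results, and Section 3 recalls the algorithm. Section 4 proves the locking theorems. Section 5 studies the dual update, and Section 6 treats an example by hand.

## 2 Basic concepts

### 2.1 Notation

Put $S=-A$ and

$$\Omega=\{x:S(x)\succeq0\},\qquad \Omega^\circ=\{x:S(x)\succ0\},\qquad \Omega_a=\{x\in\Omega:f(x)\le a\}.$$

Matrices carry the Frobenius inner product and norm. We write $H(d)=DS(x)d$, and $H^*:\mathbb R^{q\times q}\to\mathbb R^n$ for its adjoint. The argument $x$ is usually omitted. The eigenvalues of $S$ are $s_1\le\dots\le s_q$, with orthonormal eigenvectors $u_1,\dots,u_q$.

For a subspace $V$ of dimension $j$, let $P_V$ be the orthogonal projector onto $V$. The space $\mathcal H_V=\{XP_V:X=X^\top\}$ has dimension

$$D_j=qj-j(j-1)/2.$$

Near a feasible point with a simple zero eigenvalue, we write $s=s_1$ and $u=u_1$, and define

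$$Ld=H(d)u,\qquad p=\nabla s=L^\top u,\qquad R=\sum_{i\ge2}u_iu_i^\top/s_i .$$

There $s$, $u$ and $R$ are $C^2$, and they are analytic if $A$ is.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the problem, the parameters of the algorithm and the bounds assumed on the updates.

### 2.2 Definitions

Let $x\in\Omega$, $N=\ker S(x)$ and $r=\dim N$.

**Definition 1.** The point $x$ is *regular* if $H^*$ is one-to-one on $\{Y\in\mathbb R^{q\times q}:YS=0\}$.

**Definition 2.** The point $x$ is *weakly stationary* if $\nabla f=H^*(Y)$ and $YS=0$ for some $Y\in\mathbb R^{q\times q}$. It is *stationary* if $Y$ can be taken symmetric, and a *KKT point* if moreover $Y\succeq0$.

Definition 1 is that of [9]. In our terms, Theorem 2 of [9] says that accumulation points are weakly stationary when all points of $\Omega_a$ are regular.

**Definition 3.** A point with $r\ge1$ is *transversal* if the following hold for some $j\in\{1,\dots,r\}$.

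- (a) For every $V\subset N$ of dimension $j-1$, the map $d\mapsto(\nabla f^\top d,\,H(d)P_V)$ is onto $\mathbb R\times\mathcal H_V$.
- (b) Either $d\mapsto H(d)P_V$ is one-to-one for every $V\subset N$ of dimension $j$, or $j=r$ and $d\mapsto H(d)P_N$ is onto $\mathcal H_N$.

For $r=1$, this says that $\nabla f\ne0$ and $L$ has full rank.

**Definition 4.** A point with $r\ge1$ is *curved* if $P_NH(e)P_N$ is positive definite on $N$ for some $e$ (Robinson's condition), and some $h$ satisfies

$$\nabla f^\top h=0,\qquad P_NH(h)P_N\succeq0,\qquad (I-P_N)H(h)P_N\neq0 .$$

Thus some critical direction rotates the null space.

### 2.3 Some auxiliary results

**Lemma 1.** (i) A point $x\in\Omega$ is weakly stationary if and only if $\nabla f^\top d=0$ whenever $H(d)P_N=0$.

(ii) A point with $r\ge1$ is regular if and only if $r=1$ and $L$ is onto. This requires $n\ge q$.

(iii) If $q\ge2$, every regular local minimizer with $\nabla f\ne0$ is transversal and curved.

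*Proof.* The equation $YS=0$ means $Y=YP_N$. The corresponding vectors $H^*(Y)$ form the range of the adjoint of $d\mapsto H(d)P_N$, which gives (i).

If $r\ge2$, the matrix $Y=u_1u_2^\top-u_2u_1^\top$ satisfies $YS=0$ and $H^*(Y)=0$. If $r=1$, then $Y=zu^\top$ and $H^*(Y)=L^\top z$. This gives (ii).

In (iii), $S$ is singular, so $r=1$ and $L$ is onto. Hence the point is transversal, $p\ne0$, and $\nabla f$ is a multiple of $p$. For Definition 4, solve $Le=u$ and $Lh=w$ with $0\ne w\perp u$. ∎

By (i), when $A$ is affine, every extreme point of $\Omega$ is weakly stationary for every objective. Indeed, $H(d)P_N=0$ makes $x\pm\tau d$ feasible for small $\tau$.

By (ii), regularity excludes multiple eigenvalues and models with $n<q$. Transversality allows both.

**Proposition 1.** Fix $S(x^*)\succeq0$ with nullity $1\le r<q$, and $Y^*\succeq0$ with range $N$. Let $\nabla f(x^*)=H^*(Y^*)$. For almost every choice of the $n$ symmetric matrices $\partial S/\partial x_i(x^*)$:

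(i) $x^*$ is curved, provided $n>r(r+1)/2$;

(ii) $x^*$ is transversal, provided $n$ lies in none of the intervals

$$\big(D_j-j(r-j),\ D_j+j(r-j)\big],\qquad 1\le j<r. \tag{2}$$

These intervals contain at most $(r^3-r)/3$ integers, whatever $q$ is. There are none for $r=1$, and only $q$ and $q+1$ for $r=2$.

*Proof.* Generically, the maps $d\mapsto P_NH(d)P_N$ and $d\mapsto H(d)P_N$ have full rank. In (i) the first is onto, which gives $e$. Its kernel has dimension $n-r(r+1)/2>\max\{0,n-D_r\}$, so it contains an $h$ with $H(h)P_N\ne0$. Also $\nabla f^\top h=\langle Y^*,H(h)\rangle=0$.

For (ii), let $j<r$ be the first positive index with $n\le D_j-j(r-j)$, and let $j=r$ if there is none. Since $n$ avoids (2),

$$n>D_{j-1}+(j-1)(r-j+1). \tag{3}$$

Let $V\subset N$ have dimension $j-1$. The map $X\mapsto(\langle Y^*,X\rangle,XP_V)$ is onto $\mathbb R\times\mathcal H_V$, as one sees by taking $X=vv^\top$ with $0\ne v\in N\cap V^\perp$. If (a) fails for $V$, a nonzero functional annihilates the images of all $n$ matrices. For fixed $V$ and a fixed functional, this imposes $n$ independent linear conditions. The pairs consisting of $V$ and a line of functionals form a variety whose dimension is the right side of (3). Hence (a) fails only on a semialgebraic set of positive codimension.

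If $j=r$, (b) is the full rank property. If $j<r$, the equation $H(d)P_V=0$ imposes $D_j$ conditions for each pair $(V,\mathbb Rd)$. These pairs form a variety of dimension $j(r-j)+n-1<D_j$, so (b) is also generic. ∎

Near a point $x^*\in\Omega$ of nullity $r$, let $\Pi(x)$ be the projector onto the span of $u_1,\dots,u_r$. It is a $C^2$ function of $x$. The first assertion below is the Davis–Kahan estimate [4].

**Lemma 2.** For $x,x'$ near $x^*$,

$$\|\Pi(x')-\Pi(x)\|\le C\|(S(x')-S(x))\Pi(x)\|.$$

Moreover, $D\Pi(x^*)h\ne0$ if $(I-P_N)H(h)P_N\ne0$.

*Proof.* For $i\le r<m$ we have $(s_m'-s_i)\,u_m'^\top u_i=u_m'^\top(S'-S)u_i$, and $s_m'-s_i\ge c$. Sum the squares and use $\|\Pi'-\Pi\|^2=2\|(I-\Pi')\Pi\|^2$. The second assertion follows by differentiating $(I-\Pi)S\Pi=0$. ∎

## 3 The structure-preserving algorithm

### 3.1 Statement

We recall the algorithm of [9, Section 3] in matrix form. It is FDIPA-GSDP applied to a problem without vector constraints.

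*Parameters.* $\xi,\eta,\nu\in(0,1)$ and $\varphi>0$.

*Data.* $x\in\Omega^\circ\cap\Omega_a$ and symmetric matrices $B\succ0$, $\Lambda\succ0$.

*Step 1. Direction.* Solve

$$Bd_0-H^*(Y_0)=-\nabla f,\qquad \Lambda H(d_0)+Y_0S=0, \tag{4}$$

$$Bd_1-H^*(Y_1)=0,\qquad \Lambda H(d_1)+Y_1S=\Lambda. \tag{5}$$

Stop if $d_0=0$. Otherwise put $\delta=-\nabla f^\top d_0$ and

$$\rho_1=\varphi\|d_0\|^2,\qquad \rho_2=(1-\xi)\delta/\nabla f^\top d_1 .$$

Take $\rho=\min\{\rho_1,\rho_2\}$ if $\nabla f^\top d_1>0$, and $\rho=\rho_1$ otherwise. Set $d=d_0+\rho d_1$.

*Step 2. Line search.* Choose $t\in(0,1]$ with

$$f(x+td)\le f(x)+t\eta\nabla f^\top d,\qquad S(x+td)\succ0 .$$

*Step 3. Updates.* Replace $x$ by $x+td$, choose new $B$ and $\Lambda$, and repeat.

A sequence $\{x^k\}$ produced in this way is a *run*. A run that stops is continued as a constant sequence. In a *backtracking run*, as in [9], $t$ is the first acceptable element of $1,\nu,\nu^2,\dots$

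**Assumption 1.** $\Omega_a$ is compact and contains a point of $\Omega^\circ$ with $f<a$.

**Assumption 2.** $\sigma_1I\preceq B\preceq\sigma_2I$ at every iteration, with $\sigma_1>0$.

**Assumption 3.** $\lambda^II\preceq\Lambda\preceq\lambda^SI$ at every iteration, with $\lambda^I>0$.

Assumptions 1 and 2 are in force throughout. Assumption 3 is Assumption 6 of [9]. That paper also requires $\Lambda$ to commute with $A(x)$, which we do not need until Section 5.2.

### 3.2 The reduced systems

**Lemma 3.** Let $M$ be the symmetric matrix defined by

$$v^\top Mv=v^\top Bv+\sum_{i=1}^q\frac{\|\Lambda^{1/2}H(v)u_i\|^2}{s_i}. \tag{6}$$

Then $Md_0=-\nabla f$ and $Md_1=H^*(\Lambda S^{-1})$. The vector $d_1$ minimizes

$$J(v)=v^\top Bv+\sum_{i=1}^q\frac{\|\Lambda^{1/2}(H(v)-I)u_i\|^2}{s_i}. \tag{7}$$

*Proof.* Eliminate $Y_0=-\Lambda H(d_0)S^{-1}$ and $Y_1=\Lambda(I-H(d_1))S^{-1}$. Both reduced systems have the bilinear form $v^\top Bw+\operatorname{tr}(H(v)\Lambda H(w)S^{-1})$. Transposition shows that this form is symmetric, and its quadratic form is (6). Finally, $J(v)=v^\top Mv-2v^\top H^*(\Lambda S^{-1})+\text{const}$. ∎

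Thus $\delta=d_0^\top Md_0=\nabla f^\top M^{-1}\nabla f$. By Assumption 2 and the Cauchy–Schwarz inequality,

$$\sigma_1\|d_0\|^2\le\delta\le C,\qquad (\nabla f^\top v)^2\le\delta\; v^\top Mv\quad\text{for all }v. \tag{8}$$

The choice of $\rho$ gives $\nabla f^\top d\le-\xi\delta$. Hence

$$f(x)-f(x+td)\ge\eta\xi\,t\delta. \tag{9}$$

Near a simple zero eigenvalue we have $S^{-1}=uu^\top/s+R$, and so

$$M=\tilde B+\frac{L^\top\Lambda L}{s},\qquad Md_1=\frac{L^\top\Lambda u}{s}+b. \tag{10}$$

Here $v^\top\tilde Bv=v^\top Bv+\operatorname{tr}(H(v)\Lambda H(v)R)$ and $b=H^*(\Lambda R)$. Both $\tilde B$ and $b$ are bounded when $\Lambda$ is, and $\tilde B\succeq\sigma_1I$.

## 4 Locking of the null space

### 4.1 Arbitrary updates and step lengths

**Theorem 1.** Let Assumption 3 hold and let $x^*\in\Omega_a$ be transversal. There are a neighborhood $U$ of $x^*$ and a constant $C_0$ such that consecutive iterates $x^k,x^{k+1}\in U$ of any run satisfy

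$$\|\Pi(x^{k+1})-\Pi(x^k)\|\le C_0\big(f(x^k)-f(x^{k+1})\big). \tag{11}$$

If $d\mapsto H(d)P_N$ is one-to-one at $x^*$, they also satisfy

$$\|x^{k+1}-x^k\|\le C_0\big(f(x^k)-f(x^{k+1})\big). \tag{12}$$

*Proof.* Take $j$ as in Definition 3, and let $V_i$ be the span of $u_1,\dots,u_i$ at $x=x^k$. As $x\to x^*$, the spaces $V_i$ with $i\le r$ accumulate only at subspaces of $N$. The Grassmannians of $N$ are compact, and $\mathcal H_V$ varies continuously with $V$. We can therefore choose $U$ so that the maps of Definition 3, evaluated at $x$ on $V_{j-1}$ and $V_j$, have uniformly bounded right inverses when onto and uniformly bounded left inverses when one-to-one.

We first bound $d_0$. By (a), there is a bounded $v$ with $\nabla f^\top v=1$ and $H(v)u_i=0$ for $i<j$. Then $v^\top Mv\le C/s_j$, so (8) gives

$$s_j\le C\delta .$$

Using (6) with $d_0$, we obtain for $i\le j$

$$\|H(d_0)u_i\|\le\sqrt{s_i\delta/\lambda^I}\le C\delta. \tag{13}$$

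Suppose the first alternative of (b) holds. Then (13) gives $\|d_0\|\le C\delta$. By (a), there is a bounded $w$ with $H(w)u_i=u_i$ for $i<j$. Hence $J(d_1)\le J(w)\le C/s_j$, and for $i\le j$,

$$\|(H(d_1)-I)u_i\|^2\le s_iJ(d_1)/\lambda^I\le C .$$

By (b) again, $\|d_1\|\le C$. Since $\rho\le C\delta$, we have $\|d\|\le C\delta$. Now (9) gives (12), and (11) follows because $\Pi$ is Lipschitz.

Suppose the second alternative holds. There is a bounded $w$ with $H(w)u_i=u_i$ for all $i\le r$. Thus $J(d_1)\le C$ and $\|d_1\|\le C$. From (8) and (13) we get $\|H(d)\Pi\|\le C\delta$ and $\|d\|^2\le C\delta$. Lemma 2 and Taylor's formula give

$$\|\Pi(x+td)-\Pi(x)\|\le C\big(t\|H(d)\Pi\|+t^2\|d\|^2\big)\le Ct\delta ,$$

and (9) gives (11). Finally, if $d\mapsto H(d)P_N$ is one-to-one, the second alternative implies the first. ∎

**Corollary 1.** Let Assumption 3 hold. Suppose (1) has a unique solution $x^*$, with value $f^*$, and that $x^*$ is transversal and curved.

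(i) There is an open set $T\subset\Omega^\circ\cap\Omega_a$, with $x^*$ in its closure, such that every run from $x^0\in T$ satisfies $\inf_k f(x^k)\ge f^*+\gamma(x^0)$. The number $\gamma(x^0)>0$ is independent of the updates and step lengths.

(ii) Suppose also that $f$ is linear, $A$ is affine and $m=n-r(r+1)/2>0$. As $\varepsilon\to0$, the points of $\Omega_{f^*+\varepsilon}$ from which some run accumulates at $x^*$ lie in a subset of relative volume $O(\varepsilon^{m/2})$.

*Proof.* By compactness, $\Omega_{f^*+\varepsilon_0}\subset U\cap\Omega_a$ for some $\varepsilon_0>0$. Put

$$g(x)=\|\Pi(x)-\Pi(x^*)\|-C_0(f(x)-f^*),$$

$$T=\{x\in\Omega^\circ:f(x)<f^*+\varepsilon_0,\ g(x)>0\}.$$

A run from $T$ stays in $U$. Summing (11) gives $\|\Pi(x^k)-\Pi(x^*)\|\ge g(x^0)$ for all $k$. Compactness and uniqueness of $x^*$ then give $\gamma(x^0)$.

Take $e$ and $h$ from Definition 4, and let $\kappa>0$. By a Schur complement, $x^*+\tau(h+\kappa e)\in\Omega^\circ$ for small $\tau>0$. At this point $g$ equals

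$$\tau\big(\|D\Pi(x^*)(h+\kappa e)\|-C_0\kappa\nabla f^\top e\big)+o(\tau).$$

By Lemma 2, the coefficient of $\tau$ is positive for small $\kappa$. This proves (i).

In (ii), $H(d)P_N=0$ would make $x^*\pm\tau d$ feasible and hence optimal, so it forces $d=0$. Thus (12) applies, and the points in question lie within $C_0\varepsilon$ of $x^*$. That ball has volume $O(\varepsilon^n)$.

Choose an $m$-dimensional subspace $E$ on which $P_NH(\cdot)P_N$ vanishes. By Robinson's condition $x^*$ is a KKT point, so $\nabla f\perp E$. Consider the points

$$x^*+\kappa\varepsilon e+z+y,\qquad z\in E,\quad y\perp E,\quad \|z\|\le c\sqrt\varepsilon,\quad \|y\|\le c\varepsilon .$$

Choose $\kappa$ small, and then $c$ small. Taking the Schur complement onto $N$ shows that these points belong to $\Omega_{f^*+\varepsilon}$ for small $\varepsilon$. They fill a set whose volume is a constant times $\varepsilon^{n-m/2}$. ∎

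By Lemma 1(iii), part (i) covers every problem with $q\ge2$ and a unique regular solution at which $\nabla f\ne0$. Part (ii) says that almost all sufficiently good warm starts fail, in the sense of relative volume.

### 4.2 Almost every starting point

For the update $\Lambda=\mu I$ proposed in [9], the failure is global.

**Theorem 2.** Let $n\ge2$, let $f$ and $A$ be real analytic, and let $\Omega^\circ$ be connected. Let $x^*$ be a KKT point with a simple zero eigenvalue, at which $\nabla f\ne0$ and $L$ is one-to-one. Keep $B$ and $\Lambda=\mu I$ fixed. For all $\mu>0$ outside a countable set, the starting points whose backtracking run accumulates at $x^*$ form a Lebesgue null set.

The hypotheses on the problem hold for every strictly feasible linear semidefinite program with $n\ge2$, a unique solution and a simple zero eigenvalue there. Injectivity of $L$ was checked in the preceding proof.

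*Proof.* At $x^*$ we have $\nabla f=\lambda^*p$ with $\lambda^*>0$. The matrix $K=(\mu L^\top L+s\tilde B)^{-1}$ is analytic in a full neighborhood of $x^*$. By (10),

$$d_0=-sK\nabla f,\qquad d_1=K(\mu p+sb).$$

Put

$$\alpha=\lambda^*p^\top Kp\,\big|_{x^*}=\frac{\lambda^*}{\mu}\,p^\top(L^\top L)^{-1}p\,\big|_{x^*}>0.$$

We exclude the countably many $\mu$ for which $\nu^i\alpha=1$ or $\nu^i\xi\alpha=1$ for some $i\ge0$.

At $x^*$, $\nabla f^\top d_1=\mu\alpha>0$. Hence $\rho_1/s$ and $\rho_2/s$ extend analytically to $x^*$, with values $0$ and $(1-\xi)\lambda^*/\mu$. It follows that $d_0+\rho_ld_1=sv_l$ for $l=1,2$, with $v_l$ analytic and

$$p^\top v_1(x^*)=-\alpha,\qquad p^\top v_2(x^*)=-\xi\alpha. \tag{14}$$

*Preimages of null sets are null.* Each iteration applies one of the countably many maps

$$\Phi_{t,l}(x)=x+t(d_0+\rho_ld_1),\qquad t=\nu^i,\quad l=1,2.$$

By (14), their extensions have Jacobian determinants $1-t\alpha$ and $1-t\xi\alpha$ at $x^*$. These are nonzero. The function $(\nabla f^\top d_1)^{2n}\det D\Phi_{t,l}$ is therefore analytic and not identically zero on the connected set $\Omega^\circ$. So each $\Phi_{t,l}$ is a local diffeomorphism off a null set, and preimages of null sets under it are null.

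*Near $x^*$ the iteration is a single analytic map.* There $\rho=\rho_1$, and Taylor's formula gives

$$s(x+tsv_1)=s(x)g_t(x),$$

with $g_t$ analytic and $g_t(x^*)=1-t\alpha$. The decrease condition holds for all $t\le1$, because $\nabla f^\top d\le-cs$ and $\|d\|^2=O(s^2)$. In a small neighborhood, backtracking therefore selects $t_*$, the largest $\nu^i$ with $\nu^i\alpha<1$. Write $\Phi=\Phi_{t_*,1}$.

*Only a curve is attracted to $x^*$.* On a small complex ball about $x^*$,

$$|s\circ\Phi|\le\vartheta|s|\ \text{ with }\vartheta<1,\qquad \|\Phi(x)-x\|\le C|s(x)| .$$

On a smaller ball, the iterates $\Phi^k$ thus converge uniformly to a holomorphic map $\pi$. This map is the identity on $\{s=0\}$, so $D\pi(x^*)$ has rank at least $n-1$. By the implicit function theorem, the real solutions of $\pi(x)=x^*$ near $x^*$ lie on a smooth curve. This curve is a null set since $n\ge2$.

A run that accumulates at $x^*$ enters the smaller ball and then converges to $x^*$, so one of its iterates lies on the curve. Its starting point therefore belongs to a countable union of null sets. ∎

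## 5 Updating the dual matrix

### 5.1 The implemented rule

In its implementation section, [9] proposes the update

$$\Lambda^+=\operatorname{sym}Y_0+\max\{0,\ \lambda^I-\lambda_{\min}(\operatorname{sym}Y_0)\}\,I, \tag{15}$$

with occasional restarts at a fixed matrix $\mu I$. On regular problems this rule does not escape Theorem 1.

**Lemma 4.** If all points of $\Omega_a$ are regular, the matrices produced by (15), with or without restarts, satisfy Assumption 3 for suitable constants.

*Proof.* Only the upper bound needs proof. By regularity and compactness,

$$\|Y\|\le C\big(\|H^*(Y)\|+\|YS^{1/2}\|\big)\quad\text{on }\Omega_a .$$

By (4) and (8), $H^*(Y_0)$ is bounded, and

$$\|Y_0S^{1/2}\|^2=\|\Lambda H(d_0)S^{-1/2}\|^2\le\|\Lambda\|\delta .$$

Thus $\|\Lambda^+\|\le C(1+\|\Lambda\|^{1/2})$, and this recursion is bounded. ∎

### 5.2 The square root threshold

We now let the inactive eigenvalues of $\Lambda$ tend to zero. Assumption 3 is replaced by the following one.

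**Assumption 4.** At every iteration, $\Lambda$ commutes with $S$ and $0\prec\Lambda\preceq\lambda^SI$. Whenever $s_1<s_2$, the number $\ell=u^\top\Lambda u$ is at least $\lambda^I>0$.

When $s_1<s_2$ we have $\Lambda u=\ell u$. Let $\epsilon^-$ and $\epsilon^+$ be the least and greatest eigenvalues of $\Lambda$ on $u^\perp$.

**Lemma 5.** Let Assumption 4 hold, and let $\bar x$ have a simple zero eigenvalue with $p(\bar x)\neq0$. Suppose that $\bar x$ is regular, or that $\epsilon^+\le Cs$ near $\bar x$. Then at iterates near $\bar x$,

$$\|M^{-1}p\|\le Cs,\qquad \|d_1\|\le C,\qquad p^\top d_1=1+O(s).$$

*Proof.* Put $L_\perp=(I-uu^\top)L$. By (10),

$$M=G+\frac{\ell}{s}pp^\top,\qquad G=\tilde B+\frac{L_\perp^\top\Lambda L_\perp}{s},\qquad \sigma_1I\preceq G\preceq C\Big(1+\frac{\epsilon^+}{s}\Big)I. \tag{16}$$

There is a vector $e$ with $p^\top e=1$ and $e^\top Ge\le C$. In the regular case take a bounded solution of $Le=u$, and in the other case take $e=p/\|p\|^2$. By Cauchy–Schwarz, $\beta=p^\top G^{-1}p\ge c$. The assertions now follow from

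$$M^{-1}p=\frac{s\,G^{-1}p}{s+\ell\beta},\qquad d_1=\frac{\ell\,G^{-1}p}{s+\ell\beta}+M^{-1}b .\qquad ∎$$

**Theorem 3.** Let Assumption 4 hold. Consider a backtracking run in either of the following situations.

- (a) Every point of $\Omega_a$ where $S$ is singular has a simple zero eigenvalue and $p\ne0$, and $\epsilon^+\le Cs$ for small $s$.
- (b) Every point of $\Omega_a$ is regular, and $\epsilon^+\le\omega(s)$ for small $s$, where $\omega(s)=o(\sqrt s)$. The line search also requires $S(x+\chi td)\succ0$ for a fixed $\chi>1$.

Then every accumulation point is stationary, with a symmetric multiplier. If $f$ is linear and $A$ is affine, every accumulation point is optimal.

The extra test in (b) is the usual fraction-to-the-boundary safeguard.

*Proof.* If the run stops, then $\nabla f=0$. So assume that it is infinite.

*The steps are bounded below.* By compactness, Lemma 5 holds uniformly on a layer $\{x\in\Omega_a:s_1\le\bar s\}$. Outside this layer, $M$ and $d_1$ are bounded. Hence at all iterates

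$$c\|d_0\|^2\le\rho\le\varphi\|d_0\|^2,\qquad \|d\|\le C\|d_0\|.$$

Since $\|d\|^2\le C\delta$, the decrease condition holds for all $t$ below a fixed positive number. After reducing $\bar s$, we have in the layer

$$p^\top d\ge\rho/2-Cs. \tag{17}$$

For small $t$ this gives $s(x+td)\ge(1-Ct)s+t\rho/2-Ct^2\rho>0$. Outside the layer, small steps are feasible by continuity. Thus $t_k\ge c$, and (9) gives $\delta_k\to0$ and $d^k\to0$.

*The contradiction hypothesis.* At an accumulation point in $\Omega^\circ$, boundedness of $M$ gives $\nabla f=0$. Let $\bar x$ be an accumulation point with $s(\bar x)=0$, and suppose $\nabla f(\bar x)$ is not a multiple of $p(\bar x)$. Apply (8) and (16) with $v$ the projection of $\nabla f$ onto $p^\perp$. At iterates in a small ball $W$ about $\bar x$, this gives

$$\delta\ge\frac{cs}{s+\epsilon^+}.$$

In case (a), this contradicts $\delta_k\to0$.

In case (b), we use $\|d_0\|\ge c\delta$ to get

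$$\frac{\|d_0\|^2}{s}\ge\frac{c}{\big(\sqrt s+\omega(s)/\sqrt s\big)^2}. \tag{18}$$

The right side is arbitrarily large when $W$ is small. Expanding $s$ to second order, for large $k$ and $x=x^k\in W$,

$$s(x+td)-\chi^{-2}s(x+\chi td)=(1-\chi^{-2})s+(1-\chi^{-1})\,t\,p^\top d+o(\|d\|^2).$$

The safeguard gives $s(x+\chi td)>0$. With (17), (18) and $t\ge c$, we conclude that

$$s(x^{k+1})\ge c_1\|d_0^k\|^2 ,$$

where $c_1>0$ remains valid if $W$ is shrunk.

Shrink $W$ until the right side of (18) exceeds $4/c_1$. Then $\|d_0^{k+1}\|\ge2\|d_0^k\|$ whenever $x^k,x^{k+1}\in W$ and $k$ is large. Every late stay in $W$ is therefore finite. The distance covered during it, including the exit step, is at most $C$ times the last value of $\|d_0^k\|$ in $W$. This tends to zero. But some late stays contain points arbitrarily close to the center of $W$, a contradiction.

*Conclusion.* We have $\nabla f(\bar x)=\lambda p(\bar x)$, so $\lambda uu^\top$ is a symmetric multiplier. In the linear case, $f(x)-f(\bar x)=\lambda u^\top S(x)u$, with $u=u(\bar x)$. Taking $x=x^0$ shows that $\lambda\ge0$. Hence $\bar x$ is optimal. ∎

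In particular, a unique solution that is an isolated stationary point attracts every such run whose initial value is close enough to $f^*$.

A convenient update satisfying Assumption 4 and the bound in (a) is

$$\Lambda=S^{-1}/\operatorname{tr}S^{-1}. \tag{19}$$

This is the familiar central path multiplier, normalized. It can be applied through the Cholesky factor of $S$, so no further factorization is needed. In case (a) the method behaves essentially as Herskovits' algorithm [6] for the scalar constraint $s\ge0$. In case (b), the deflection is what keeps the iterates moving.

The next theorem shows that $o(\sqrt s)$ cannot be replaced by $O(\sqrt s)$.

**Theorem 4.** Let $n=q\ge2$. Let $x^*$ be a regular KKT point with $\nabla f(x^*)\ne0$ and $f(x^*)<a$. Let Assumption 4 hold, with $\epsilon^-\ge c\sqrt s$ near $x^*$. There is $\kappa>0$ such that every run from a point $x^0$ near $x^*$ with

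$$0<s(x^0)<\kappa\|x^0-x^*\|$$

converges to a point at distance at least $\|x^0-x^*\|/2$ from $x^*$. These starting points form an open set with $x^*$ in its closure.

The step lengths are arbitrary here, so the safeguard of Theorem 3 does not help.

*Proof.* By Lemma 1, $L$ is invertible. Also $\nabla f(x^*)=\lambda^*p(x^*)$ with $\lambda^*>0$. Let $\theta=\|x-x^*\|$ be small. Then $s\le C\theta$ and $\nabla f-\lambda^*p=O(\theta)$, so Lemma 5 gives $d_0=O(\theta)$.

Put $z=\Lambda Ld_0/s$. By (10),

$$L^\top(z+\lambda^*u)=-\tilde Bd_0-(\nabla f-\lambda^*p)=O(\theta).$$

Thus $z=-\lambda^*u+O(\theta)$. Since $Ld_0=s\Lambda^{-1}z$ and $\Lambda^{-1}u=u/\ell$,

$$p^\top d_0=\frac{s\,u^\top z}{\ell}\le-cs,\qquad \|d_0\|\le C(s+\theta\sqrt s)\le C\sqrt{\theta s}.$$

Hence $\rho$ and $\|d\|^2$ are $O(\theta s)$. For small $\theta$ and every accepted $t$, Taylor's formula gives $0<s(x+td)\le(1-ct)s$. Therefore

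$$\|td\|\le Ct\sqrt{\theta s}\le C\sqrt\theta\,\Big(\sqrt{s(x)}-\sqrt{s(x+td)}\Big).$$

Let $\theta_0=\|x^0-x^*\|$. As long as $\theta\le2\theta_0$, the total distance travelled is at most

$$C\sqrt{2\theta_0s(x^0)}\le C\sqrt{2\kappa}\,\theta_0.$$

For small $\kappa$ this is at most $\theta_0/2$. By induction the bound holds for the whole run, which therefore converges as claimed. The last assertion holds because $\{s=0\}$ is a hypersurface of positive dimension through $x^*$. ∎

## 6 A test problem

Take

$$f(x)=-x_1,\qquad S(x)=\begin{pmatrix}1+x_1&x_2\\x_2&1-x_1\end{pmatrix}.$$

The feasible set is the unit disk, and the only KKT point is $(1,0)$. Since $H(d)^2=\|d\|^2I$, the matrix $L$ is orthogonal. By Lemma 1, every boundary point is regular and weakly stationary.

We use the values $\xi=0.7$ and $\varphi=1$ of [9], with $\Lambda=I$ and $B=\beta I$ for any $\beta>0$. All assumptions of [9] hold. Lemma 3 gives

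$$\delta=\Big(\beta+\frac{2}{1-\|x\|^2}\Big)^{-1}\le\frac12,\qquad d_0=(\delta,0),\qquad d_1=-\frac{2x}{2+\beta(1-\|x\|^2)}.$$

Each iteration multiplies $x_2$ by a factor in $[1-t\rho,1]$, where $t\rho\le\delta^2\le1/4$. The objective decreases by at least $\xi t\delta$ per iteration, so

$$\sum_kt_k\rho_k\le\frac12\sum_k t_k\delta_k\le\frac{1-x_1^0}{2\xi}.$$

Since $1-y\ge(3/4)^{4y}$ on $[0,1/4]$, every run satisfies

$$|x_2^k|\ge(3/4)^{2(1-x_1^0)/\xi}\,|x_2^0|\ge0.19\,|x_2^0|\qquad\text{for all }k.$$

The algorithm thus misses the solution from every starting point off the axis $x_2=0$. From $(0,\tfrac12)$, the objective never falls below $-0.976$. With the update (19), every backtracking run converges to $(1,0)$ by Theorem 3.

## 7 Conclusions

With a bounded, uniformly positive definite dual matrix, the unsymmetrized iteration locks the null space near transversal points. A unique, transversal and curved solution is then unreachable from open sets of arbitrarily close starting points. For regular problems and commuting updates, the obstruction disappears, under a standard safeguard, when the inactive dual eigenvalues are $o(\sqrt s)$. This order is sharp. For simple eigenvalues, the update (19) gives a repair that keeps the band factorization.

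The constant $C_0$ in Theorem 1 grows as $\lambda^I$ decreases, so the error may be small in practice. We make no claim about the designs computed in [9]. Two questions remain open: whether the failure persists in the exceptional dimensions (2), and what the threshold is at a multiple eigenvalue.
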